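# Adapting to the Context Length Takes $d^{1\pm o(1)}$ Heads or a Sink: One-Layer Softmax Attention on In-Context Linear Regression with Jittered Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Pan, Chen and Yang (2025) found that trained softmax attention performs one step of debiased gradient descent, and that its normalization lets it run at unseen context lengths. The best step size, however, depends on the length. We determine, up to a factor $d^{o(1)}$, how many heads a layer needs to exploit this dependence.

We use their architecture: one strictly causal layer with a linear read-out and no biases or positional encodings. The task is noisy isotropic Gaussian regression in dimension $d$, with lengths proportional to $d$. We make two changes to their setting. Weights are at most $\exp(d^{o(1)})$, and the query norm is perturbed by a random relative amount of order $1/\log^2 d$.

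With at most $d^{1-\varepsilon}$ heads, a layer of bounded average risk has an asymptotically constant step size, in a weak sense, and two heads are already optimal. With $d^{1+\varepsilon}$ heads, a layer can realize any continuous step-size schedule on lengths in $(\lambda_0d,\lambda_1d]$, where $\lambda_0>0$. It can therefore be optimal at all these lengths at once. If the loss is averaged over every prefix length, a layer with $d^{1-\varepsilon}$ heads is asymptotically no better than the zero predictor. Two heads with an attention sink attain the optimal risk at every one of these lengths.

> **TL;DR.** In the setting above:
> - **Narrow layers cannot adapt to length.** This includes saturated heads, label-dependent scores and heavy cancellation between heads.
> - **The threshold is $d^{1\pm o(1)}$ heads.** Above it, a layer reads the length from how concentrated its attention is.
> - **A sink does the same job with two heads.**

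## 1 Introduction

In-context learning (ICL) of linear functions is a standard test case for the theory of transformers [9]. He, Pan, Chen and Yang [10] give a detailed account of one softmax layer on this task. In their experiments, all models with at least two heads learn nearly the same predictor, a step of gradient descent (GD) on centered covariates. They also find that softmax attention generalizes in length, because its denominator supplies the factor $1/L$ for a context of $L$ examples.

That factor is only part of the correct dependence on $L$. With noise variance $\sigma^2$, the best step size is about $L/(L+(1+\sigma^2)d)$. The predictor of [10] keeps the value that suits its training length. It overshoots on shorter contexts and stays biased on longer ones. Since next-token pretraining uses one set of weights at every length, three questions arise:

- **(a)** Is the fixed step size an outcome of training, or does the architecture force it?
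- **(b)** Can more heads remove the restriction, and how many are needed?
- **(c)** What is the best loss over a range of lengths, and how does an attention sink change it?

### 1.1 Our Contributions

We answer these questions in the model of §2, which includes the weight bound and query jitter described in the abstract.

- **(a)** For any $H$-head layer of bounded average risk, the variation of the step size across lengths, measured against a smooth test function, is at most $d^{o(1)}\sqrt{H/d}$. No structure is imposed on the weights.
- **(b)** This is sharp. With $d^{1+\varepsilon}$ heads, every continuous schedule on a window $(\lambda_0d,\lambda_1d]$ with $\lambda_0>0$ can be realized.
- **(c)** We compute the optimal limiting loss on both sides of the threshold. When all prefixes count, narrow layers have trivial loss, while two heads with a sink are optimal.

### 1.2 Related Work

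**In-Context Linear Regression.** One linear attention layer implements a GD step, and this is optimal for that architecture [1, 13, 20, 22]. The use of two softmax heads to cancel a constant offset goes back to [20]. Softmax layers at a fixed length are analyzed in [5, 7, 10].

**Length and Counting.** Without positional information, attention is unchanged when every token is duplicated [15]. This settles little for random prompts, which contain no duplicates. The variance of an attention output does carry positional information [6], and a distinguished first token lets a model recover position [11]. Sinks, and the related constant in the softmax denominator, appear in [14, 21]. An advantage of that constant in a single-location model is shown in [17].

**Comparison with Related Work.** The case for length generalization in [10] rests on experiments and on an expansion for small key-query weights. Boursier and Boyer [4] prove convergence to an infinite-prompt limit, with constants that depend on the weights and the dimension. Neither result restricts what weights growing with $d$ can do when $L\asymp d$, and we show that they can produce any continuous schedule. The lower bounds for one layer in [16, 18] concern discrete tasks. Ours is a mean-square bound for regression, with a matching exponent.

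Our construction uses the stable regime of Derrida's random energy model [3, 8]. Our lower bound uses the Poisson chaos expansion [12].

**Notation.** We write $\mathrm{lse}(a)=\log\sum_\ell e^{a_\ell}$ and $\mathrm{smax}=\nabla\mathrm{lse}$. Euclidean and Frobenius norms are $|\cdot|$, and $\hat t=t/|t|$. The $L^2$ norm of a random variable is $\|\cdot\|$. The letter $G$ denotes a standard Gaussian vector, and $\gamma$ is the standard normal density.

## 2 Preliminaries

**Data Distribution.** Fix $\sigma>0$ and put $\zeta=1+\sigma^2$. Draw independently
$$\beta\sim\mathcal N(0,I_d/d),\qquad x_1,\dots,x_L,g\sim\mathcal N(0,I_d),\qquad \xi\sim\mathcal N(0,I_L).$$
Let $X$ have rows $x_\ell^\top$. Set $y=X\beta+\sigma\xi$ and $Z=(X,y)\in\mathbb R^{L\times(d+1)}$.

The query is $x_q=\rho g$. The *jitter* $\rho$ is independent of everything else, and $(\rho-1)\log^2d$ has density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Taking $\rho\equiv1$ gives the data model of [10].

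**One-Layer Multi-Head Softmax Attention.** After merging the key-query and output-value matrices, the predictor of [10] is
$$f(Z,x_q)=\sum_{h=1}^H v_h^\top Z^\top\mathrm{smax}(ZW_hx_q),\qquad W_h\in\mathbb R^{(d+1)\times d},\quad v_h\in\mathbb R^{d+1}.$$
The same weights are used at every length, and $f_L$ denotes the output at length $L$. Let $\mathcal F(H,B)$ be the set of such layers whose entries are at most $B$ in absolute value.

In $\mathcal F_{\rm sink}(H,B)$, head $h$ may also add a constant $c_h\in[0,B]$ to its softmax denominator. This is an extra token with a fixed score and value zero.

**Risk and Step Size.** Define the excess risk and the effective step size by
$$\mathcal E_L(f)=\mathbb E(f_L-\beta^\top x_q)^2,\qquad \eta_L(f)=\mathbb E[\rho^{-1}f_L\,\beta^\top g].$$
Let $\bar x$ be the mean covariate. The debiased GD predictor with unit step is
$$D_L=\frac1{L-1}\sum_\ell y_\ell(x_\ell-\bar x)^\top x_q .$$
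The predictor $\eta D_L$ has step size $\eta$. Centering removes one Gaussian degree of freedom, so its excess risk is
$$\mathbb E\rho^2\cdot\Big[(1-\eta)^2+\eta^2\,\frac{\zeta d+1}{L-1}\Big].$$
As $L/d\to\lambda$, this tends to
$$R(\eta,\lambda)=(1-\eta)^2+\zeta\eta^2/\lambda .$$
The minimum over $\eta$ is $\zeta/(\lambda+\zeta)$, attained at $\eta^*(\lambda)=\lambda/(\lambda+\zeta)$.

**Training Objective.** Fix $0\le\lambda_0<\lambda_1$. Let $\bar{\mathcal E}(f)$ be the average of $\mathcal E_L(f)$ over the *window* $\lambda_0d<L\le\lambda_1d$. The choice $\lambda_0=0$ averages over all prefixes, as next-token pretraining does.

The best fixed step and the best length-dependent step give, respectively,
$$R_{\rm fix}=\frac{\zeta\log(\lambda_1/\lambda_0)}{\lambda_1-\lambda_0+\zeta\log(\lambda_1/\lambda_0)},\qquad R_{\rm ada}=\frac{\zeta}{\lambda_1-\lambda_0}\log\frac{\lambda_1+\zeta}{\lambda_0+\zeta}.$$
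For $\lambda_0=0$ we set $R_{\rm fix}=1$, the limiting excess risk of the zero predictor. In all cases $R_{\rm ada}<R_{\rm fix}$.

## 3 Main Results: A Sharp Threshold in the Number of Heads

**Theorem 3.1.** *Consider the model of §2. Fix $\varepsilon>0$, and let $d\to\infty$ with $d^3\le B\le\exp(d^{o(1)})$.*

1. **(Narrow layers)** *If $2\le H\le d^{1-\varepsilon}$ and $\lambda_0\ge0$, then $\inf_{\mathcal F(H,B)}\bar{\mathcal E}\to R_{\rm fix}$. Every asymptotically optimal sequence approaches debiased GD with the best constant step, in mean square averaged over the window. For $\lambda_0=0$, that step is zero.*
2. **(Wide layers)** *If $H\ge d^{1+\varepsilon}$ and $\lambda_0>0$, then $\inf_{\mathcal F(H,B)}\bar{\mathcal E}\to R_{\rm ada}$.*
3. **(Sinks)** *If $H\ge2$ and $\lambda_0\ge0$, then $\inf_{\mathcal F_{\rm sink}(H,B)}\bar{\mathcal E}\to R_{\rm ada}$.*

For example, take $\sigma^2=0.1$ and all prefixes up to $8d$, matching the noise level and aspect ratio in [10]. The optimal limiting excess risk is $1$ with $d^{0.99}$ ordinary heads. It is about $0.29$ with two heads and a sink.

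Theorem 3.1 follows from a description of the attainable schedules.

**Theorem 3.2.** *Consider the model of §2 with $\lambda_0>0$.*

1. **(Rigidity)** *Let $\omega\in C^2$ have compact support in $(\lambda_0,\lambda_1)$. For large $d$, all $H,B\ge1$ and all $f\in\mathcal F(H,B)$,*
$$\Big|\frac1d\sum_L\omega'(L/d)\,\eta_L(f)\Big|\le C\,\log^{C_0}(dB)\,\sqrt{\frac Hd}\,\big(1+\bar{\mathcal E}(f)\big)^{1/2}.$$
*Here $C_0$ is absolute, and $C$ depends only on $\omega,\lambda_0,\lambda_1,\sigma$.*
2. **(Flexibility)** *For every $\varepsilon>0$ and every continuous $\eta:[\lambda_0,\lambda_1]\to\mathbb R$, there are layers $f\in\mathcal F(\lfloor d^{1+\varepsilon}\rfloor,d^3)$ such that*
$$\max_{\lambda_0d<L\le\lambda_1d}\|f_L-\eta(L/d)D_L\|\to0 .$$

The proofs are in Appendices A–E.

## 4 Mechanistic Interpretation: How a Layer Senses Length

### 4.1 The Step Size Limits the Risk

The first lemma says that no layer uses a given step size more efficiently than debiased GD, to leading order.

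**Lemma 4.1.** *Every layer, with or without sinks and with any weights, satisfies*
$$\mathcal E_L\ge(1-\log^{-2}d)^2\Big[(1-\eta_L)^2+\eta_L^2\Big(\frac{\sigma^2d}{L}+\frac{(d+1)^2}{L(d+3)+2(d+2)}\Big)\Big].$$

### 4.2 Why About $d$ Heads Suffice

Compute the covariance of $y_\ell$ and $x_\ell^\top x_q$ under random attention weights $p=\mathrm{smax}(sG)$. Its mean over $p$ is $(1-\Upsilon_L(s))D_L$, where
$$\Upsilon_L(s)=\mathbb E\,|\mathrm{smax}(sG)|^2,\qquad G\in\mathbb R^L .$$
For $s$ slightly below $\sqrt{2\log d}$, this collision probability is a small negative power of $d$, and it varies as a power of $L/d$. One such covariance has variance about $d$. Averaging slightly more than $d$ of them exposes the dependence on $L$.

### 4.3 Why Fewer Heads Fail

We cannot bound heads separately, because their noise may cancel. Instead we turn all heads to a common direction. This increases the relevant norm by at most the square root of their number.

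**Lemma 4.2 (Alignment).** *Let $Y$ be a standard Gaussian matrix with $n$ rows, and let $F=\sum_{j=1}^m\mu_j\,\mathrm{lse}(Yt_j)$. For unit vectors $e,e'$, define the signed measure*
$$\nu=\sum_{j:\,t_j\ne0}\mu_j(\hat t_j^\top e)(\hat t_j^\top e')\,\frac{\delta_{|t_j|}+\delta_{-|t_j|}}2 .$$
*Every square-integrable $\varphi$ on $\mathbb R^n$ with $\mathbb E\varphi(G)=0$ satisfies*
$$\Big|\int\mathbb E[\varphi(G)\,\mathrm{lse}(sG)]\,\nu(ds)\Big|\le\sqrt m\,\|\varphi(G)\|\,\|F\| .$$

It remains to express sensitivity to length through tests $\varphi$ of small norm. The same tests must work at every inverse temperature $s$.

Let $\Pi$ be a Poisson process on $\mathbb R$ with intensity $\Lambda\gamma$, and let $N$ be its number of points. A *response of cost at most $M$* is a function
$$T(s)=\mathbb E[\varphi(\Pi)\,\mathrm{lse}(s\Pi)],\qquad \mathbb E[\varphi\mid N]=0,\quad\|\varphi\|\le M,$$
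where $\varphi$ does not depend on $s$. Such a $\varphi$ vanishes on the empty configuration. Put
$$b(s,\Lambda)=\mathbb E\Big[\mathrm{lse}(s\Pi)\sum_{x\in\Pi}(x^2-1)\Big],\qquad \partial=\Lambda\partial_\Lambda,\qquad \mathcal D=s\partial_s .$$
Appendix C shows that the step size is an average of $b$.

**Lemma 4.3 (Length identity).** *There are absolute constants $A,C$ such that the following holds for large $d$. Let $K$ be an integer with $\log d\le K\le d^{1/(2A)}$. Let $\Lambda\in[\lambda_0d,\lambda_1d]$, where $\lambda_0>0$. Then, for all $s\in\mathbb R$,*
$$\partial b=\partial(T_1+r_1)+\mathcal DT_2+T_0+r_0 .$$
*Each $T_i(\cdot,\Lambda)$ is a response of cost at most $K^C$, and $|r_i|\le e^{-K}d^C(1+|s|)^3$.*

The proof separates the few extreme tokens from the bulk. Tests on extreme tokens have small norm because there are few of them. Adding bulk tokens is nearly the same as increasing their weights, which normalization trades for decreasing the weights of the extreme tokens. The remaining discrepancy is detected by tests on nearly coincident bulk tokens.

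## 5 Discussions and Limitations

**Length Generalization.** Theorem 3.2 places the observation of [10] on one side of a threshold. For narrow layers with bounded risk, the architecture forces the step size to carry over between lengths. For wide layers it does not. Choosing $\eta=\eta^*$ on the training window and $\eta=0$ on a later window gives a layer that is asymptotically optimal in training and useless afterwards.

**The Jitter.** We need the jitter only to integrate $\mathcal DT_2$ by parts. The constructions and Lemma 4.1 also hold for $\rho\equiv1$. We have not proved rigidity without the jitter or without the weight bound.

**Scope.** We do not know whether $d^{1+\varepsilon}$ heads attain $R_{\rm ada}$ when $\lambda_0=0$. In that case the narrow limit is approached slowly, since a small constant step still gains order $1/\log d$. Our results describe optimal layers and do not address training dynamics. They do not cover MLPs, positional encodings, or a query that attends to itself.

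## 6 Conclusion

In the model studied here, normalization makes a narrow softmax layer apply one step size at all proportional lengths. Adapting the step takes $d^{1\pm o(1)}$ heads, or two heads and a sink. The sink acts as a pseudo-count of $(1+\sigma^2)d$ examples with label zero, which gives it a precise statistical role.

## A Proofs of Lemmas 4.1 and 4.2

### A.1 Proof of Lemma 4.1

Given $\rho$, the function $f(Z,\rho g)/\rho$ is a layer with query $g$. By Jensen's inequality, it suffices to prove the bound for $\rho=1$, without the prefactor. Write $S=\beta^\top g$ and $\eta=\mathbb E[fS]$.

**Step 1: Integrate by parts in $\beta$.** Fix $g$ and $(u,v)\in\mathbb R^d\times\mathbb R$. Let $\Psi(a)=\log(c+\sum_\ell e^{a_\ell})$ with $c\ge0$, and put
$$F=\Psi(Xu+vy)=\Psi(Xw+\sigma v\xi),\qquad w=u+v\beta .$$
Let $M$ and $m$ be the conditional means of $\Psi$ and of its Laplacian at this argument, given $\beta$. Both are smooth functions of $|w|^2+\sigma^2v^2$. Hence $\nabla_\beta m$ is parallel to $w$, and the heat equation gives $\nabla_\beta M=mvw$. By Stein's lemma,
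$$\mathbb E[F\,\xi^\top Xg]=\sigma\,\mathbb E[mv\,w^\top g]=\sigma d\,\mathbb E[FS].$$

The vector field $J=(w^\top g)w-|w|^2g$ is orthogonal to $w$, and $\operatorname{div}_\beta J=(d-1)v\,w^\top g$. Therefore
$$\mathbb E\big[F\{g^\top(X^\top X-LI)\beta-S(|X|^2-Ld)\}\big]=\mathbb E[m\,\beta^\top J]=\tfrac1d\,\mathbb E[m\operatorname{div}_\beta J]=(d-1)\,\mathbb E[FS].$$

A head is a directional derivative of $F$ in $(u,v)$, so both identities hold for $f$. In particular,
$$\mathbb E[f\,\xi^\top Xg]=\sigma d\,\eta.\tag{A.1}$$

**Step 2: Use scaling.** We have $f(aZ,g/a)=af(Z,g)$ for $a>0$. Differentiate at $a=1$, multiply by $S$, and integrate by parts in $(X,\xi,g)$. This gives
$$\mathbb E\big[fS\{(|X|^2-Ld)+(|\xi|^2-L)-(|g|^2-d-2)\}\big]=2\eta .$$
Adding the second identity of Step 1 yields $\mathbb E[fS']=(d+1)\eta$, where
$$S'=g^\top(X^\top X-LI)\beta+S(|\xi|^2-L)-S(|g|^2-d-2).$$

**Step 3: Apply Bessel's inequality.** The variables $S$, $\xi^\top Xg$ and $S'$ are orthogonal. Their second moments are $1$, $Ld$ and $L(d+1)+2L+2(d+2)$. Bessel's inequality for $f-S$ proves the claim. ∎

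### A.2 Proof of Lemma 4.2

Expand $\mathrm{lse}(sG)=\sum_\alpha c_\alpha(s)h_\alpha(G)$ in orthonormal Hermite polynomials. For unit vectors $t,t'$,
$$\mathbb E[h_\alpha(Yt)h_{\alpha'}(Yt')]=\mathbf 1_{\alpha=\alpha'}(t^\top t')^{|\alpha|}.$$
Consequently
$$\|F\|^2\ge\sum_{\alpha\ne0}|\Theta_\alpha|^2,\qquad \Theta_\alpha=\sum_{j:\,t_j\ne0}\mu_jc_\alpha(|t_j|)\,\hat t_j^{\otimes|\alpha|}.$$

If $|\alpha|$ is odd, then $c_\alpha$ is odd and $\int c_\alpha\,d\nu=0$.

If $|\alpha|=2r+2$, contract two indices of $\Theta_\alpha$ with $e$ and $e'$. This does not increase its norm. View the result as a matrix with $r$ indices on each side. It has rank at most $m$, and its trace is $\int c_\alpha\,d\nu$. Hence $|\int c_\alpha\,d\nu|\le\sqrt m\,|\Theta_\alpha|$.

Expanding $\varphi$ and applying Cauchy–Schwarz finishes the proof. ∎

## B Proof of Lemma 4.3

**Step 1: A formula for responses.** Write $\langle\phi\rangle=\Lambda\int\phi\gamma$. For $u>0$, define
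$$z(x)=ue^{sx},\qquad k(x)=1-e^{-z(x)},\qquad \mathcal I[Q]=\int_0^\infty Q\,e^{-\langle k\rangle}\,\frac{du}u .$$
Primes denote derivatives in $x$. Note that $k'=sze^{-z}=su\,\partial_uk$.

Let $I_n$ be the multiple Wiener–Itô integral of $\phi_1\otimes\dots\otimes\phi_n$ with respect to $\Pi$. We use two standard facts [12, Chapters 12 and 18]:
$$\mathbb EI_n^2\le n!\prod_i\langle\phi_i^2\rangle,\qquad \mathbb E\Big[I_n\prod_{x\in\Pi}(1-k(x))\Big]=(-1)^ne^{-\langle k\rangle}\prod_i\langle\phi_ik\rangle .$$
The second holds for any measurable $k$ with values in $[0,1]$.

Suppose some $\langle\phi_i\rangle=0$. Taking $k$ constant shows that $\mathbb E[I_n\mid N]=0$. The formula $\log a=\int_0^\infty(e^{-u}-e^{-ua})\,du/u$ then shows that
$$\mathcal I\Big[\prod_i\langle\phi_ik\rangle\Big]\ \text{ is a response of cost at most }\ \Big(n!\prod_i\langle\phi_i^2\rangle\Big)^{1/2}.\tag{B.1}$$

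Integration by parts gives $\langle\phi k'\rangle=\langle\phi^*k\rangle$, where $\phi^*=x\phi-\phi'$ has mean zero. In particular,
$$b=\mathcal I[\langle k''\rangle],\qquad \partial b=\mathcal I[\langle k''\rangle(1-\langle k\rangle)].$$

Each integrand below has one factor integrable against $du/u$, and its other factors are bounded. For instance, $\int|k'|\,du/u=|s|$ and $|k'|\le|s|$.

**Step 2: Separate extreme tokens from the bulk.** Define $\tau>0$ by $d\gamma(\tau)=K^A$, so that $\tau\asymp\sqrt{\log d}$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that vanishes for $|x|\le\tau$ and equals $1$ for $|x|\ge\tau+1/\tau$. We may take $|\chi^{(j)}|\lesssim\tau^j$ for $j\le2$.

Put $\psi=1-\chi$ and $c=\int\chi\gamma\le1/2$. For $j=0,1,2$, define
$$Q_j=\langle\chi k^{(j)}\rangle,\qquad P_j=\langle\psi k^{(j)}\rangle,\qquad U=P_1-sP_0,\qquad V=P_2-sP_1 .$$
Then
$$\partial b=\partial\mathcal I[Q_2]+\mathcal I[P_2-P_1^2]+\mathcal I[P_1^2-P_2P_0]+\mathcal I[Q_2Q_0]-\mathcal I[\langle k''\rangle Q_0].\tag{B.2}$$
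We rewrite the second, third and fifth terms.

Integration by parts in $u$ gives
$$\mathcal I[su\,\partial_uQ]-\mathcal I[Q(P_1+Q_1)]=s\big[Qe^{-\langle k\rangle}\big]_{u=0}^{\infty}.\tag{B.3}$$
The boundary term vanishes for $Q=P_1$ and for $Q=Q_1$. Hence
$$\mathcal I[P_2-P_1^2]=\mathcal I[P_1Q_1]=\mathcal I[Q_2-Q_1^2].$$

Next, $P_1^2-P_2P_0=P_1U-VP_0$ and $su\,\partial_uU=V$. Apply (B.3) to $U$, and use $\partial\mathcal I[V]=\mathcal I[V(1-P_0-Q_0)]$. This gives
$$\mathcal I[P_1^2-P_2P_0]=\partial\mathcal I[V]+\mathcal I[VQ_0-UQ_1]+O(s^2\Lambda e^{-\Lambda}).$$

Finally, $\mathcal Dk=xk'$ and $\langle xk'\rangle=\langle k''\rangle$, so
$$\mathcal D\mathcal I[\langle(\chi-c)k\rangle]=\mathcal I[\langle x\chi k'\rangle]-\mathcal I[\langle k''\rangle Q_0]-c\,\partial b .$$

Substituting these three identities in (B.2) yields
$$\begin{aligned}(1-c)\,\partial b={}&\partial\mathcal I[Q_2+V]+\mathcal D\mathcal I[\langle(\chi-c)k\rangle]\\&+\mathcal I\big[Q_2-Q_1^2+Q_2Q_0-\langle x\chi k'\rangle+VQ_0-UQ_1\big]+O(s^2\Lambda e^{-\Lambda}).\end{aligned}\tag{B.4}$$

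The functions $\chi,\chi^*,\chi^{**}$ and $(x\chi)^*$ vanish on $[-\tau,\tau]$ and are $O(x^2)$. Each therefore satisfies $\langle\phi^2\rangle\lesssim K^{A+2}$, as does $\chi-c$. By (B.1), every integral in (B.4) that involves neither $U$ nor $V$ is a response of cost $K^{O(1)}$.

It remains to approximate $\mathcal I[V]$, $\mathcal I[VQ_0]$ and $\mathcal I[UQ_1]$ by such responses.

**Step 3: Expand the bulk terms.** Direct calculation gives
$$k''-sk'=-\frac{(k')^2}{1-k},\qquad k'-sk=k'\Big(1+\frac{k}{(1-k)\log(1-k)}\Big).$$
The last bracket is analytic for $|k|<1$ and vanishes at $0$. Write it as $\sum_{j\ge1}a_jk^j$, where $|a_j|\lesssim2^j$. Every monomial in both expansions has at least two factors from $\{k,k'\}$.

Let $J_j$ be the orthonormal polynomials for the weight $1-x^2$ on $[-1,1]$. They and their derivatives are bounded there by a fixed polynomial in $j$ [19]. Define
$$\varpi(x)=(1-x^2)_+\sum_{j<K^2}J_j(0)J_j(x),\qquad \tilde k(x)=\int\varpi(a)\,k(x+a/\tau)\,da .$$
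Integration against $\varpi$ evaluates polynomials of degree below $K^2$ at $0$. Also $|\varpi|+|\varpi'|\le K^{O(1)}$. Set
$$\tilde V=-\sum_{j=0}^K\langle\psi(\tilde k')^2\tilde k^j\rangle,\qquad \tilde U=\sum_{j=1}^Ka_j\langle\psi\tilde k'\tilde k^j\rangle .$$We bound the error of this replacement on either side of $u_0=e^{-|s|(\tau+4/\tau)}/20$.

*The range $u\le u_0$.* On the complex strip $|\operatorname{Re}x|\le\tau+4/\tau$, we have $|k|\le u/(10u_0)$. By Taylor's theorem and Cauchy's estimates, on the support of $\psi$,
$$|\tilde k-k|+|\tilde k'-k'|\le K^{O(1)}2^{-K^2}u/u_0 .$$
Both series are dominated by a geometric series of ratio $1/5$. Hence
$$|V-\tilde V|+|U-\tilde U|\le e^{-K}d^{O(1)}u/u_0 .$$
Since $|Q_0|\le\Lambda$ and $|Q_1|\le\Lambda|s|$, this range contributes an error at most $e^{-K}d^{O(1)}(1+|s|)$.

*The range $u>u_0$.* Now $k\ge1-e^{-1/20}$ on one of the tails $\pm x\ge\tau+4/\tau$. Thus $\langle k\rangle\gtrsim K^A/\tau$, which exceeds $K^2$ for $A\ge3$ and large $d$.

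Each original or modified integrand has a factor $k'$ or $\tilde k'$, which is integrable against $du/u$. The smoothing contributes at most $K^{O(K)}$. This range therefore contributes at most
$$\Lambda^2s^2K^{O(K)}e^{-K^2}\le\Lambda^2s^2e^{-K}.$$

**Step 4: Bound the cost of the bulk terms.** For $x$ in the support of $\psi$, we have $\tilde k(x)=\langle\phi_xk\rangle$ and $\tilde k'(x)=\langle\phi_x^*k\rangle$, where
$$\phi_x(a)=\frac{\tau\,\varpi(\tau(a-x))}{\Lambda\gamma(a)}.$$
On the support of $\phi_x$, the density $\gamma(a)$ is comparable to $\gamma(x)$. Hence
$$\langle\phi_x^2\rangle+\langle(\phi_x^*)^2\rangle\le\frac{K^{C_1}}{\Lambda\gamma(x)},$$
with $C_1$ absolute and independent of $A$.

Each of $\mathcal I[\tilde V]$, $\mathcal I[\tilde VQ_0]$ and $\mathcal I[\tilde UQ_1]$ is thus a finite sum of integrals over $x$ of responses of the form (B.1). The factor $\phi_x^*$ supplies the required zero mean. By the triangle inequality, the cost is at most
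$$K^{O(1)}\int\psi(x)\,\Lambda\gamma(x)\sum_{n=2}^{K+2}\Big(\frac{8K^{C_1+1}}{\Lambda\gamma(x)}\Big)^{n/2}dx .$$

Take $A=C_1+3$. Since $\Lambda\gamma\gtrsim K^A$ on the support of $\psi$, the sum is at most twice its first term. In that term $\Lambda\gamma(x)$ cancels, so the cost is $K^{O(1)}$.

Substituting in (B.4) and dividing by $1-c$ proves the lemma. ∎

## C Proof of Theorem 3.2-(1): Rigidity

Put $K=\lceil\log^2(dB)\rceil$. We may assume $H\le d$ and $K\le d^{1/(2A)}$. Otherwise the claim follows from $|\eta_L|\le2\|f_L\|$, once $C_0$ is large. Every fixed polynomial in $d$ and $B$ is $e^{o(K)}$.

**Step 1: Replace heads by differences of lse.** Condition on $(\beta,g)$, and let $Y=(X,\xi)$. This is a standard Gaussian matrix, and
$$f=\sum_hw_h^\top Y^\top\mathrm{smax}(\rho Yt_h).$$
The vectors $t_h,w_h$ depend on neither $\rho$ nor $L$. Their norms are bounded by a polynomial in $d,B,|\beta|,|g|$. Define
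$$F_{L,\rho}=e^{K/2}\sum_h\big[\mathrm{lse}(\rho Y(t_h+e^{-K/2}w_h))-\mathrm{lse}(\rho Yt_h)\big].$$
By Taylor's theorem,
$$|F_{L,\rho}-\rho f_L|\lesssim e^{-K/2}\sum_h|Yw_h|^2.\tag{C.1}$$

Let $\nu$ be the measure of Lemma 4.2 for $F_{L,1}$, with $e=e_{d+1}$ and $e'=(\hat g,0)$. It does not depend on $L$, and its total variation is at most $2He^{K/2}$.

**Step 2: Randomize the length.** Let $N$ be Poisson with mean $\Lambda=\lambda d$. Put $f_0=F_{0,\rho}=0$ and $\bar\eta(\Lambda)=\mathbb E\eta_N$. Since $e\perp e'$,
$$\mathbb E\big[(Ye)^\top Ye'\,\big|\,Y\hat t\,\big]=(\hat t^\top e)(\hat t^\top e')(|Y\hat t|^2-L).$$
Combining this with (A.1) and (C.1) gives
$$\bar\eta(\Lambda)=\frac1{\sigma d}\,\mathbb E\Big[\frac{|g|}{\rho^2}\int b(\rho s,\Lambda)\,\nu(ds)\Big]+O(e^{-K/3}).\tag{C.2}$$

Apply Lemma 4.2 conditionally on $N$, and then Cauchy–Schwarz. The responses in Lemma 4.3 satisfy
$$\Big|\int T_i(\rho s,\Lambda)\,\nu(ds)\Big|\le K^C\sqrt{2H}\;\mathbb E[F_{N,\rho}^2\mid\beta,g,\rho]^{1/2}.\tag{C.3}$$

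**Step 3: Move the derivatives.** We have
$$\int\omega'(\lambda)\,b\,d\lambda=-\int\frac{\omega(\lambda)}\lambda\,\partial b\,d\lambda .$$
Insert Lemma 4.3, and integrate $\partial(T_1+r_1)$ by parts in $\lambda$.

For the dilation term, note that $(\mathcal DT_2)(\rho s)=\rho\,\partial_\rho[T_2(\rho s)]$, and integrate by parts in $\rho$. The density $\pi$ of $\rho$ vanishes at its endpoints, and $\int(\pi')^2/\pi\lesssim\log^4d$. By Cauchy–Schwarz, this step costs a factor $O(\log^2d)$.

The remainders contribute $O(e^{-K/3})$. Using (C.1)–(C.3) and $\mathbb E|g|^2=d$, we obtain
$$\Big|\int\omega'(\lambda)\bar\eta(\lambda d)\,d\lambda\Big|\lesssim K^{C+1}\sqrt{\frac Hd}\Big(1+\int_{\operatorname{supp}\omega}\mathbb Ef_N^2\,d\lambda\Big)^{1/2}.$$

**Step 4: Return to fixed lengths.** The function $\lambda\mapsto d\cdot\mathbb P(N=L)$ is a Gamma density with mean $(L+1)/d$ and variance $(L+1)/d^2$.

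For $\lambda\in\operatorname{supp}\omega$, lengths outside the window have probability $e^{-\Omega(d)}$. They are negligible, because $\|f_L\|$ is polynomially bounded in $d,B,L$. The last integral is therefore $O(1+\bar{\mathcal E}(f))$. Since $\omega'$ is Lipschitz, we also have
$$\int\omega'(\lambda)\bar\eta(\lambda d)\,d\lambda=\frac1d\sum_L\omega'(L/d)\eta_L+O\big(d^{-1/2}(1+\bar{\mathcal E}(f))^{1/2}\big).$$
This proves the claim. ∎

## D Proof of Theorem 3.2-(2): Flexibility

We may assume $\varepsilon\le1$. All estimates are uniform over $L=\lambda d$ in the window and over the support of $\rho$. Fix $\kappa\in(1/3,1)$, and put
$$s^2=2\kappa\log d,\qquad \alpha=\frac{1+\kappa}{2\kappa}\in(1,2).$$

**Step 1: The collision probability is a power of the length.** We claim that
$$\frac{\Upsilon_L(\rho s)}{\Upsilon_d(s)}=\lambda^{1-\alpha}+o(1),\qquad \Upsilon_d(s)=d^{-(1-\kappa)^2/(4\kappa)+o(1)}.\tag{D.1}$$

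Let $\tilde s=\rho s$, so that $\tilde s^2=s^2+o(1)$. Note that $e^{\alpha s^2}=de^{s^2/2}$, and define
$$\Xi=e^{-\alpha s^2}\sum_{\ell=2}^Le^{\tilde sG_\ell}.$$

Independent centered variables satisfy $\mathbb E|\sum_\ell a_\ell|^p\le2\sum_\ell\mathbb E|a_\ell|^p$ for $1\le p\le2$ [2]. Choosing $1<p<\min(2,1/\kappa)$ shows that $\Xi-\lambda\to0$ in probability. A deviation of fixed size has probability $O(d^{-c})$ for some $c>0$.

Split the sum into a fixed number $r$ of nearly equal blocks. The same bound applies to each block, so
$$\mathbb P\big(\Xi<\lambda_0/(2r)\big)=O(d^{-cr}).$$
A single summand gives $\mathbb E\Xi^{-4}\le d^{O(1)}$. Taking $r$ large, we conclude that $\mathbb E\Xi^{-2}=O(1)$.

Substituting $x=\tilde sG_1-\alpha s^2$ gives
$$\Upsilon_L(\tilde s)=\frac{Le^{-\alpha^2s^4/(2\tilde s^2)}}{\sqrt{2\pi}\,\tilde s}\;\mathbb E\int\Big(\frac{e^x}{e^x+\Xi}\Big)^2e^{-\tilde\alpha x-x^2/(2\tilde s^2)}\,dx,\qquad\tilde\alpha=\frac{\alpha s^2}{\tilde s^2}.$$
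The inner integral is $O(\Xi^{-\tilde\alpha})$, so it is uniformly integrable. Its expectation is therefore $\lambda^{-\alpha}\Gamma(\alpha)\Gamma(2-\alpha)+o(1)$. This proves (D.1).

**Step 2: Average tilted covariances.** For $\Omega\in\mathbb R^{d\times d}$, let $p=\mathrm{smax}(X\Omega x_q)$ and
$$\mathcal C_\Omega=\sum_{\ell\ne m}p_\ell p_m(y_\ell-y_m)\,x_\ell^\top x_q=\frac{d}{da}\Big|_{a=0}y^\top\mathrm{smax}\big(X(\Omega+aI)x_q\big).$$
Uniformly in $\Omega$, we have $\|\mathcal C_\Omega\|\le d^{1/2+o(1)}$. The difference quotient with $a=d^{-2}$ uses two heads and approximates $\mathcal C_\Omega$ with $L^2$ error at most $d^{-1+o(1)}$. Also $\mathcal C_0=(1-1/L)D_L$.

Give $\Omega$ independent $\mathcal N(0,s^2/d^2)$ entries. Conditionally on the prompt, the scores are Gaussian with covariance $\tilde s^2\Sigma$, where $\Sigma=|g|^2XX^\top/d^2$. Outside an event of probability smaller than every power of $d$,
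$$\max_{\ell,m}|(\Sigma-I)_{\ell m}|\le\frac{\log d}{\sqrt d},\qquad \|X\|_{\rm op}+|g|\lesssim\sqrt d,\qquad\max_\ell|y_\ell|\le\log d .$$

Derivatives in the scores satisfy $\sum_{i,j}|\partial_i\partial_j(p_\ell p_m)|\le20\,p_\ell p_m$. Gaussian interpolation between $\Sigma$ and $I$ therefore gives, for $\ell\ne m$,
$$\mathbb E_\Omega[p_\ell p_m]=\frac{1-\Upsilon_L(\tilde s)}{L(L-1)}\Big(1+O\Big(\frac{\log^2d}{\sqrt d}\Big)\Big).$$
It follows that
$$\mathbb E_\Omega\mathcal C_\Omega=(1-\Upsilon_L(\tilde s))D_L+x_q^\top X^\top w,\qquad |w|\le d^{-1+o(1)}.$$
The vector $w$ and the exceptional event depend on $g$ only through $|g|$. Averaging over the direction of $g$ shows that the last term has $L^2$ norm at most $d^{-1/2+o(1)}$.

Now draw $M=\lceil d^{1+\varepsilon/2}\rceil$ independent copies of $\Omega$. By the variance bound and the bounded differences inequality, with probability tending to one,
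$$\Big\|\frac1M\sum_i\mathcal C_{\Omega_i}-\mathbb E_\Omega\mathcal C_\Omega\Big\|\le d^{-\varepsilon/4+o(1)}$$
for all $L$ in the window simultaneously. Fix such a draw with all entries bounded by one.

If $(1-\kappa)^2/(4\kappa)<\varepsilon/4$, then (D.1) gives
$$\Big\|\frac{\mathcal C_0-M^{-1}\sum_i\mathcal C_{\Omega_i}}{\Upsilon_d(s)}-\lambda^{1-\alpha}D_L\Big\|\to0 .$$
The same holds with each $\mathcal C_\Omega$ replaced by its difference quotient. This uses $2M+2$ heads, with entries $o(d^3)$.

**Step 3: Combine powers.** We have realized the schedule $\lambda^{-a}$ for every $a$ in some interval $(0,a_0)$.

These functions span a dense subspace of $C[\lambda_0,\lambda_1]$. Indeed, a measure annihilating them has an entire Mellin transform that vanishes on an interval, so the measure is zero. Taking finite linear combinations and a diagonal sequence completes the proof. ∎

## E Proof of Theorem 3.1

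**Part 1 (Narrow layers).** First let $\lambda_0>0$. Take a sequence in $\mathcal F(H,B)$ with $\bar{\mathcal E}$ bounded. The functions $\lambda\mapsto\eta_{\lceil\lambda d\rceil}$, set to zero outside the window, are bounded in $L^2(\lambda_0,\lambda_1)$.

By Theorem 3.2-(1), every weak limit has zero distributional derivative, so it is a constant $\eta$. Lemma 4.1 and weak lower semicontinuity give
$$\liminf\bar{\mathcal E}\ge\min_\eta\frac1{\lambda_1-\lambda_0}\int_{\lambda_0}^{\lambda_1}R(\eta,\lambda)\,d\lambda=R_{\rm fix}.$$
The two-head difference quotient for $\eta\,\mathcal C_0$, with $\eta=1-R_{\rm fix}$, attains this value.

For $\lambda_0=0$, discard the lengths below $\lambda'd$, apply the bound just proved, and let $\lambda'\downarrow0$. The lower bound tends to $1$, which the zero predictor attains.

In either case, let $f^*$ denote this optimal sequence, and let $f$ be another. Their midpoint lies in $\mathcal F(H+2,B)$, so its loss is at least $R_{\rm fix}-o(1)$. By the parallelogram law, the window average of $\|f_L-f_L^*\|^2$ tends to zero.

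**Part 2 (Wide layers).** Lemma 4.1 gives $\liminf\bar{\mathcal E}\ge R_{\rm ada}$ at every width. Theorem 3.2-(2), applied to $\eta^*$, attains this value.

**Part 3 (Sinks).** The lower bound again follows from Lemma 4.1.

For the upper bound, use the sink constant $c=\zeta d$. Take a head with scores $a\,x_\ell^\top x_q$ and values $y_\ell$. Its derivative at $a=0$ is
$$\frac{\sum_\ell y_\ell x_\ell^\top x_q}{L+\zeta d}-\frac{(\sum_\ell y_\ell)(\sum_\ell x_\ell^\top x_q)}{(L+\zeta d)^2}.$$
Two heads implement the difference quotient with $a=d^{-2}$. Its $L^2$ error is $o(1)$, uniformly for $1\le L\le\lambda_1d$.

The second term has $L^2$ norm $O(d^{-1/2})$. The first has excess risk
$$\mathbb E\rho^2\cdot\Big[\frac{\zeta d}{L+\zeta d}+\frac{L}{(L+\zeta d)^2}\Big].$$
Averaging over the window gives $R_{\rm ada}+o(1)$. ∎
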